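\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Rates and Deviations for Pair Statistics]{Rate of Convergence and Large Deviations for Smooth $C\beta E$ Pair Statistics on All Mesoscopic Scales}
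\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the pair statistic $\sum_{i\ne j}f(L_N(\theta_i-\theta_j))$ of the Circular Beta Ensemble for even $f\in C_c^\infty(\R)$, every $\beta>0$ and all scales $1\ll L_N\ll N$. We prove that it satisfies the central limit theorem in total variation at rate $L_N^{-1/2}+L_N/N$. This rate is optimal when $\beta\neq2$ and an explicit skewness integral is nonzero. We also obtain Cram\'er-type tail asymptotics, asymptotics of the Laplace transform, and a large deviation principle at speed $L_N$ with an explicit rate function.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For $\beta>0$, the Circular Beta Ensemble ($C\beta E$) is the law of $N$ angles with density
\begin{equation}\label{cbe}
p_{\beta,N}(\theta_1,\dots,\theta_N)=\frac1{Z_{\beta,N}}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta .
\end{equation}
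The values $\beta=1,2,4$ give the eigenvalues of Dyson's circular ensembles, and Killip and Nenciu \cite{KN} built a matrix model for every $\beta$. Smooth linear statistics are asymptotically Gaussian on the global scale by Johansson \cite{Jo88}, and on mesoscopic scales by Lambert \cite{La}. This paper concerns the \emph{pair statistic}
\begin{equation}\label{pairs}
S_N(f)=\sum_{i\ne j}f_{L_N}(\theta_i-\theta_j),
\end{equation}
where $f_{L_N}$ is the $2\pi$-periodic function equal to $f(L_N\theta)$ on $[-\pi,\pi)$. It is the random matrix counterpart of Montgomery's sum over pairs of zeta zeros \cite{Mo}.

Aguirre, Soshnikov and Sumpter \cite{ASS} found a non-Gaussian limit for \eqref{pairs} when $L_N=1$. They proved Gaussian limits on mesoscopic and microscopic scales for $\beta=2$, and on scales growing more slowly than any power of $N$ for general $\beta$. The work closest to ours is that of Aguirre and Soshnikov \cite{AS}. Put
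\[
\hat f(\xi)=\frac1{\sqrt{2\pi}}\int_\R f(x)e^{-i\xi x}dx,\qquad a(\xi)=\frac{4}{\beta\sqrt{2\pi}}\,\xi\hat f(\xi),
\]
\[
\sigma^2=\int_0^\infty a^2\,d\xi=\frac4{\pi\beta^2}\int_\R|\hat f(\xi)|^2\xi^2d\xi,\qquad Y_N=\frac{S_N(f)-\E S_N(f)}{\sigma\sqrt{L_N}} .
\]
Theorem 1.1 of \cite{AS} states that $Y_N$ converges in law to $\mathcal N(0,1)$ for even $f\in C_c^\infty(\R)$ and all $\beta>0$, provided that $L_N\to\infty$ and $L_N=\OO(N^{2/3-\epsilon})$ for some $\epsilon>0$. The restriction comes from a Wasserstein bound of Johansson and Lambert \cite{JL}.

We keep the same test functions, allow every mesoscopic scale, and describe the law of $S_N(f)$ quantitatively, from its center out to deviations of order $L_N$. On the open interval $\mathcal I=\{t\in\R:\ \sup_{\xi\ge0}ta(\xi)<1\}$ define
\[
\Lambda(t)=-\int_0^\infty\big(\log(1-ta(\xi))+ta(\xi)\big)d\xi,\qquad\text{and let}\quad I(u)=\sup_{t\in\mathcal I}\,(tu-\Lambda(t)).
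\]
Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{main}
Let $\beta>0$, and let $f\in C_c^\infty(\R)$ be real, even and not identically zero. Suppose that $L_N\to\infty$ and $L_N/N\to0$. There are $c,C>0$, depending only on $\beta$ and $f$, such that the following hold for large $N$.
\begin{itemize}
\item[(i)] The total variation distance satisfies
\[
d_{TV}\big(Y_N,\mathcal N(0,1)\big)\le C\Big(\frac1{\sqrt{L_N}}+\frac{L_N}N\Big).
\]
\item[(ii)] For $0\le x\le c\sqrt{L_N}$,
\[
\left|\log\frac{\P(Y_N>x)}{1-\Phi(x)}-\frac{x^2}2+L_N\,I\Big(\frac{\sigma x}{\sqrt{L_N}}\Big)\right|\le C\Big(\frac{1+x}{\sqrt{L_N}}+(1+x^2)\frac{L_N}N\Big).
\]
\item[(iii)] If $\beta\ne2$ and $\int_0^\infty a^3\,d\xi\ne0$, then
\[
d_{TV}\big(Y_N,\mathcal N(0,1)\big)\ge c\Big(\frac1{\sqrt{L_N}}+\frac{L_N}N\Big).
\]
\end{itemize}
\end{thm}

\begin{thm}\label{ldp}
Let $\beta$, $f$ and $L_N$ be as in Theorem \ref{main}. Uniformly for $t$ in a compact subset of $\mathcal I$,
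\begin{equation}\label{laplace}
\log\E\,e^{t(S_N(f)-\E S_N(f))}=L_N\Lambda(t)+\OO\Big(t^2\Big(\frac{L_N^2}N+\frac1{L_N}\Big)\Big).
\end{equation}
Moreover, $(S_N(f)-\E S_N(f))/L_N$ satisfies the large deviation principle on $\R$ with speed $L_N$ and good rate function $I$.
\end{thm}

\begin{remark}
The integral in (iii) is positive if $\hat f\ge0$. Under the hypotheses of (iii), the scale $N^{2/3}$, at which the theorem of \cite{AS} stops, is the scale of fastest convergence, with rate $N^{-1/3}$. Since $I(u)=u^2/(2\sigma^2)+\OO(u^3)$, part (ii) gives $\log\P(Y_N>x)\sim-x^2/2$ whenever $1\ll x\ll\sqrt{L_N}$. Lower tails follow on replacing $f$ by $-f$.
\end{remark}

For \emph{linear} statistics of $\beta$-ensembles, rates of convergence and precise tails are available in several settings; see \cite{We,LLW,AHMP,FTW,CMNN}. We know of no earlier results of this kind for \eqref{pairs} on all mesoscopic scales.

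Our proofs use several known ideas. Loop equations for $\beta$-ensembles go back to Johansson \cite{Jo98}, and their use with Stein's method to \cite{We,LLW}. The moment argument in Lemma \ref{local} adapts that of Bourgade, Mody and Pain \cite{BMP}. Convexity of the Hamiltonian is used for concentration in \cite{BEY,Bo}. Chhaibi and Najnudel \cite{CN} identified the Gaussian limit of the martingale in the Appendix and combined it with Jensen's inequality; see also \cite{Li}. The Gronwall argument in Section 4 is modelled on Yau's relative entropy method \cite{Yau}. The main new ingredients are a variance bound for polynomial statistics that is uniform in the scale (Lemma \ref{variance}), a comparison with Gaussian traces that holds conditionally on the configuration (Proposition \ref{coupling}), and a truncated loop equation (Lemma \ref{trunc}).

We write
\[
L=L_N,\qquad M=\frac NL,\qquad\alpha=\frac2\beta,\qquad\eps=\frac1{\sqrt L}+\frac1M,\qquad\delta=\frac1{L^2}+\frac1M .
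\]
Constants $c,C$, and those implicit in $\OO$ and $\asymp$, depend only on $\beta$, $f$ and, in Section 4, a compact subset of $\mathcal I$. Both $L$ and $M$ are assumed to exceed such a constant. The average of a function of $x\in\T=\R/2\pi\Z$ is $\av{\cdot}$, and $|\theta|_\T=|e^{i\theta}-1|$. For a function $b$ on $\R$ we put $b_k=b(k/L)$.

Section 2 collects the tools. Theorem \ref{main} is proved in Section 3 and Theorem \ref{ldp} in Section 4. The Appendix constructs the coupling needed in Section 4.

\section{Preliminary Material}

Let $z_j=e^{i\theta_j}$ and $T_k=\sum_jz_j^k$ for $k\in\Z$. For a Schwartz function $b$, put
\[
Q_b=\frac1L\sum_{k\ge1}b_k|T_k|^2 .
\]
Let $g=\sqrt{2/\pi}\,\hat f$. Then $g$ is real and even, and $a(\xi)=\alpha\xi g(\xi)$ is odd. Expanding $f_L$ in a Fourier series shows that $S_N(f)$ and $Q:=Q_g$ differ by a constant. For real $t$ we use the rotation invariant measure
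\[
d\P_t=\frac{e^{tQ}}{\E e^{tQ}}\,d\P,\qquad\text{and we set}\quad K(t)=\log\E e^{t(Q-\E Q)} .
\]
By the trapezoidal rule, $\sum_{k\ge1}b_k=L\int_0^\infty b+\OO(1/L)$ when $b$ is smooth and rapidly decreasing on $[0,\infty)$ together with its derivatives, and $b(0)=0$.

\subsection*{Loop equations}
For $k\in\Z$ let $\D_k=i\alpha\sum_jz_j^k\,\partial/\partial\theta_j$. Then $\D_kT_m=-\alpha mT_{k+m}$, and
\begin{equation}\label{Ak}
A_k:=\D_kQ=\sum_{l\in\Z}a_lT_lT_{k-l}=Na_kT_k+\sideset{}{'}\sum_{l+m=k}a_lT_lT_m .
\end{equation}
A prime means that $l,m\ne0$.

\begin{lemma}
For $t\in\R$, $k\in\Z$ and $F\in C^1(\T^N)$,
\begin{equation}\label{loop}
\E_t[J_k^tF]=\E_t[\D_kF],
\end{equation}
where
\[
J_k^t=N(\sgn k-ta_k)T_k+(\alpha-1)kT_k+\sideset{}{'}\sum_{l+m=k}\Big(\frac{\sgn l+\sgn m}2-ta_l\Big)T_lT_m .
\]
\end{lemma}

\begin{proof}
The density \eqref{cbe} is in $W^{1,1}(\T^N)$, and $\partial_j\log p_{\beta,N}=\frac i\alpha\sum_{l\ne j}\frac{z_j+z_l}{z_j-z_l}$. For $t=0$ and $k\ge1$, integration by parts gives \eqref{loop} with the factor
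\[
\alpha kT_k+\frac12\sum_{j\ne l}(z_j+z_l)\frac{z_j^k-z_l^k}{z_j-z_l}=(N+(\alpha-1)k)T_k+\sum_{m=1}^{k-1}T_mT_{k-m}=J_k^0 .
\]
The case $k<0$ follows by conjugation and the case $k=0$ by rotation invariance. For general $t$, replace $F$ by $Fe^{tQ}$ and note that $J_k^t=J^0_k-tA_k$.
\end{proof}

\subsection*{Fields and forms}
A \emph{symbol} of degree $d$ is a function $\gamma$ on $(\R\setminus\{0\})^d$ that agrees on each open orthant with a Schwartz function on $\R^d$. Its \emph{field} and its \emph{form} are
\[
\Sigma(x)=L^{-d}\sum_{k}\gamma(k/L)\prod_{j=1}^dT_{k_j}e^{-ik_jx},\qquad
L\av{\Sigma}=L^{1-d}\!\!\sum_{k_1+\dots+k_d=0}\!\!\gamma(k/L)\prod_{j=1}^dT_{k_j},
\]
where $k\in(\Z\setminus\{0\})^d$. A form does not change if $\gamma$ is multiplied by a smooth cutoff in $\xi_1+\dots+\xi_d$ equal to $1$ at the origin. We insert such cutoffs without comment. For example, $Q_b$ is a form of degree $2$. The symbols below may depend on $t$ and $L$, but they always stay in bounded subsets of Schwartz space, so our constants are uniform.

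Every field can be expressed through
\[
w(x)=\frac1L\sum_{k\ge1}\eta_kT_ke^{-ikx},\qquad\eta(\xi)=(1+\xi)^{-3}.
\]
Put $w^+=w$ and $w^-=\bar w$. On the orthant with signs $\varsigma\in\{\pm\}^d$, the function $\gamma(\xi)\prod_j(1+\varsigma_j\xi_j)^3$ equals $\int\omega_\varsigma(s)e^{-i\xi\cdot s}ds$ for a Schwartz function $\omega_\varsigma$. Hence
\begin{equation}\label{rep}
\Sigma(x)=\sum_\varsigma\int_{\R^d}\omega_\varsigma(s)\prod_{j=1}^dw^{\varsigma_j}(x+s_j/L)\,ds .
\end{equation}

For $y>0$ let $\kappa_y(\theta)=L^{-1}\sum_{k\ge1}e^{-ky/L}e^{ik\theta}$. Summing the series gives
\begin{gather}
|\kappa_y|\le\frac1y,\qquad L|\partial_y\kappa_y|=|\kappa_y'|=\frac{1/L}{4\sinh^2(y/2L)+|\theta|_\T^2}\le\frac L{y^2+L^2|\theta|_\T^2},\label{k1}\\
L^{-1}+2\re\kappa_y=2\sinh(y/L)\,|\kappa_y'|.\label{k2}
\end{gather}
We have $w(x)=\sum_j\kappa(\theta_j-x)$ with $\kappa=\frac12\int_0^\infty\kappa_y\,y^2e^{-y}dy$. To count the particles near $x$, set
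\[
p(\theta)=\frac1{1+L^2|\theta|_\T^2},\qquad n(x)=\sum_jp(\theta_j-x).
\]
Then
\begin{equation}\label{pfacts}
\av p\le C/L,\qquad|p'|\le Lp,\qquad p(\theta)p(\theta')\le2p(\theta\pm\theta'),\qquad|\kappa'|\le CLp .
\end{equation}
The right side of \eqref{k2} is positive, and it is at least $cp$ for $1\le y\le2$. Integrating in $y$ and summing over the particles gives
\begin{equation}\label{nw}
n(x)\le C(M+2\re w(x)).
\end{equation}

\subsection*{Results from the literature}
We use the following facts.

\begin{prop}[Brascamp and Lieb \cite{BL}]\label{bl}
Let $e^{-U}$ be a probability density on an open convex subset of $\R^n$, with $U\in C^2$ and $\nabla^2U>0$. For bounded real $F\in C^1$,
\[
\var F\le\E\,\sup_{u\ne0}\frac{|\partial_uF|^2}{\nabla^2U(u,u)} .
\]
\end{prop}

\begin{prop}[Aida, Masuda and Shigekawa \cite{AMS}]\label{ams}
If $F$ is a real $1$-Lipschitz function of a standard Gaussian vector, then $\E e^{\lambda F^2}\le\exp\big(\lambda\,\E F^2/(1-2\lambda)\big)$ for $0\le\lambda<1/2$.
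\end{prop}

\begin{prop}[Jiang and Matsumoto \cite{JM}]\label{jm}
For fixed $d$, as $N\to\infty$, the traces $T_1,\dots,T_d$ converge jointly in law to independent, rotation invariant complex Gaussians $G_1,\dots,G_d$ with $\E|G_k|^2=\alpha k$.
\end{prop}

\begin{prop}[Killip and Nenciu {\cite[Proposition 4.2]{KN}}]\label{kn}
Let $v_0,v_1,\dots$ be independent, rotation invariant complex random variables, with $|v_0|=1$ and $|v_n|^2\sim\mathrm{Beta}(1,n/\alpha)$ for $n\ge1$. Define
\[
B_1(z)=v_0z,\qquad B_{n+1}(z)=z\,\frac{v_n+B_n(z)}{1+\bar v_nB_n(z)} .
\]
Then, for each $n$,
\[
\frac1{1-B_n(z)}=\sum_{j=1}^n\frac{q_j}{1-zz_j},
\]
where, with random labels, $(z_j)$ is a $C\beta E$ configuration of size $n$ and $(q_j)$ is an independent $\mathrm{Dirichlet}(\beta/2,\dots,\beta/2)$ vector.
\end{prop}

The statement in \cite{KN} concerns the measure with Verblunsky coefficients $v_{n-1},\dots,v_0$. By Geronimus' theorem, recalled in \cite[Section 2]{KN}, its Schur function is $B_n(z)/z$. This gives the form above, with atoms at the points $\bar z_j$.

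\section{Mesoscopic Case}

In this section we prove Theorem \ref{main}. Throughout, $|t|\le t_0$, where $t_0>0$ is a small constant; in particular $|ta|\le1/2$. Lemma \ref{local} bounds the moments of $w$ under $\P_t$. Lemma \ref{variance} deduces that forms of degree at most $4$ have variance $\OO(L)$. Lemma \ref{stein} then gives a normal approximation under $\P_t$, which implies (i) and (ii). Part (iii) follows from the expansion in Lemma \ref{edge}.

\begin{lemma}\label{local}
For $|t|\le t_0$ and $x\in\T$, we have $\E_t|w(x)|^{16}\le C$ and $\E_t\,n(x)^{-4}\le C$.
\end{lemma}

\begin{proof}
By rotation invariance, the law of $(w(x),n(x))$ does not depend on $x$. Write $\|\cdot\|$ for the norm of $L^{16}(\P_t)$. The functional $\nu(X)=\|X\|+\|X^2\|/M$ is convex. Put $\nu_0=\nu(w(0))$, which is finite since $w$ is bounded for fixed $N$.

\emph{Step 1.} Fix $y>0$ and let
\[
X=X_y=\sum_j\kappa_y(\theta_j),\qquad Z=X(M+X),\qquad D=M+2|X| .
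\]
By \eqref{k2}, $\re X\ge-M/2$ and $\sum_j|\kappa_y'(\theta_j)|\le LD/(2y)$. The first inequality gives $|Z|\ge\max(M|X|/2,|X|^2)$, so $\nu(X)\le3\|Z\|/M$. Put
\[
\D=L^{-2}\sum_{k\ge1}e^{-ky/L}\D_k=\frac{i\alpha}L\sum_j\kappa_y(\theta_j)\partial_j,\qquad\Xi_y=\D Q .
\]
Summing \eqref{loop} with the same weights yields
\[
\E_t\Big[\Big(Z+\frac{\alpha-1}{iL}\sum_j\kappa_y'(\theta_j)-t\,\Xi_y\Big)F\Big]=\E_t[\D F].
\]
We have $|\D X|+|\D\bar X|\le CD/y^2$, and hence $|\D Z|+|\D\bar Z|\le CD^2/y^2$. With $F=Z^7\bar Z^8$, H\"older's inequality gives
\[
\|Z\|^2\le\big(|t|\,\|\Xi_y\|+C\|D\|/y\big)\|Z\|+C\|D\|^2/y^2 .
\]
Thus $\|Z\|\le|t|\,\|\Xi_y\|+C\|D\|/y$. Since $\|D\|\le M+2\|Z\|^{1/2}$, we obtain
\begin{equation}\label{step1}
\nu(X_y)\le C(y^{-1}+y^{-2})+C|t|\,\|\Xi_y\|/M .
\end{equation}

\emph{Step 2.} We show that
\begin{equation}\label{step2}
\|\Xi_y\|\le CM\nu_0/y\qquad(y>0).
\end{equation}
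First let $y\ge1$. Because $a$ is odd,
\[
a(\xi)+a(\xi')=(\xi+\xi')\,\tilde a(\xi,\xi'),\qquad\tilde a(\xi,\xi')=\int_0^1a'\big(s(\xi+\xi')-\xi'\big)ds .
\]
Take a Schwartz function $\chi$ equal to $e^{-\xi/2}$ on $[0,\infty)$. Let $\Sigma_1$ and $\Sigma_2$ be the fields with symbols $\alpha\chi g$ and $\frac12\chi(\xi+\xi')\tilde a(\xi,\xi')$. The latter is a Schwartz function because $|\xi'|\le|s(\xi+\xi')-\xi'|+|\xi+\xi'|$. Symmetrizing \eqref{Ak} in $l$ and $m$ gives
\[
\Xi_y=L^{-2}\sum_{k\ge1}e^{-ky/L}A_k=-i\av{\kappa'_{y-1/2}\,(M\Sigma_1+\Sigma_2)} .
\]
Averaging \eqref{k2} shows that $\av{|\kappa_s'|}\le1/(2s)$. By \eqref{rep}, $\|M\Sigma_1(x)+\Sigma_2(x)\|\le CM\nu_0$. This proves \eqref{step2} for $y\ge1$.

Now let $y<1$. By \eqref{Ak}, $\Xi_y=\sum_j\kappa_y(\theta_j)\Sigma_a(\theta_j)$, where $\Sigma_a$ is the field with symbol $a$. By \eqref{k1}, $|\kappa_y-\kappa_1|\le p\int_y^1s^{-2}ds\le p/y$. Periodizing \eqref{rep} gives $|\Sigma_a(\theta)|\le CL\av{p(\theta-\cdot)^2|w|}$. Therefore, by \eqref{pfacts} and \eqref{nw},
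\[
|\Xi_y-\Xi_1|\le\frac{CL}y\av{p\,n\,|w|}\le\frac{CL}y\av{p\,(M|w|+|w|^2)} .
\]
The norm of the right side is at most $CM\nu_0/y$, which proves \eqref{step2}.

\emph{Step 3.} By \eqref{step1} and \eqref{step2}, $\nu(X_y)\le C(y^{-1}+y^{-2})(1+|t|\nu_0)$. Since $w(0)=\frac12\int_0^\infty X_y\,y^2e^{-y}dy$, convexity gives $\nu_0\le C(1+|t|\nu_0)$. So $\nu_0\le C$ if $t_0$ is small. This is the first claim, and it also gives $\|X_y\|\le C/y$ for $y\ge1$.

For $1\le y\le L$, \eqref{k1} and \eqref{k2} give $M+2\re X_y\le3y\,n(0)$. Hence
\[
\P_t\big(n(0)<1/(6y)\big)\le\P_t(|X_y|>1/4)\le Cy^{-16}.
\]
For $y>L$ the first event is empty, because $n\ge N/(1+4L^2)\ge1/(5L)$. The second claim follows.
\end{proof}

\begin{lemma}\label{variance}
If $F$ is a form of degree $d\le4$ and $|t|\le t_0$, then $\E_t|F|\le CL$ and $\var_tF\le CL$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{rep} and Lemma \ref{local}. For the second, by \eqref{rep} and Minkowski's inequality, it suffices to prove
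\begin{equation}\label{mono}
\var_t(L\av P)\le C(1+|s|^2)^2L,\qquad\text{where }P(x)=\prod_{j=1}^dw^{\varsigma_j}(x+s_j/L).
\end{equation}
The function $\av P$ is symmetric and rotation invariant. We may therefore work on the simplex $0=\theta_1<\theta_2<\dots<\theta_N<2\pi$, with density proportional to $p_{\beta,N}e^{tQ}$. The Hessian of $-\log p_{\beta,N}$ is $\beta\mathcal H$, where
\[
\mathcal H(u)=\sum_{i<j}\frac{(u_i-u_j)^2}{|z_i-z_j|^2}.
\]
It is positive definite on $\{u_1=0\}$. The Hessian of $Q$ is $2\sum_{i<j}f_L''(\theta_i-\theta_j)(u_i-u_j)^2$, and $|f_L''(\theta)|\,|\theta|_\T^2\le\sup_xx^2|f''(x)|$ for every $L$. So the Hessian of $-\log p_{\beta,N}-tQ$ is at least $\beta\mathcal H/2$ if $t_0$ is small.

Fix $u\in\R^N$. With $p_j=p(\theta_j-x)$, define the local mean and the local oscillation of $u$ by
\[
V(x)=\frac1{n(x)}\sum_jp_ju_j,\qquad\Omega(x)=\sum_jp_j|u_j-V(x)| .
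\]
By the Cauchy--Schwarz inequality,
\[
\Omega^2\le n\sum_jp_j(u_j-V)^2=\sum_{i<j}p_ip_j(u_i-u_j)^2 .
\]
For each $x$, one of $|\theta_i-x|_\T$ and $|\theta_j-x|_\T$ is at least $|z_i-z_j|/2$. Hence $\av{p_ip_j}\le CL^{-3}|z_i-z_j|^{-2}$, and
\begin{equation}\label{osc}
\av{\Omega^2}\le CL^{-3}\mathcal H(u).
\end{equation}
Since $V'=n^{-1}\sum_j(u_j-V)\partial_xp_j$, \eqref{pfacts} gives $|V'|\le L\Omega/n$. It also gives, for $s\in\R$,
\[
|(\partial_u+V\partial_x)w(x+s/L)|=\Big|\sum_j(u_j-V(x))\,\kappa'(\theta_j-x-s/L)\Big|\le CL(1+s^2)\,\Omega(x).
\]
Integration by parts in $x$ shows that
\[
\partial_u\av P=\av{(\partial_u+V\partial_x)P}+\av{V'P}.
\]
Put $W(x)=\max_j|w(x+s_j/L)|$ and $\Upsilon=W^{d-1}+W^d/n$. Using \eqref{osc}, we get
\[
|\partial_u(L\av P)|^2\le C(1+|s|^2)^2L^4\av{\Omega\Upsilon}^2\le C(1+|s|^2)^2L\,\mathcal H(u)\av{\Upsilon^2}.
\]
By Lemma \ref{local}, $\E_t\av{\Upsilon^2}\le C$. Proposition \ref{bl}, applied to the real and imaginary parts of $L\av P$, proves \eqref{mono}.
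\end{proof}

\begin{lemma}\label{stein}
Let $|t|\le t_0$ and $Y^t=(Q-\E_tQ)/\sqrt{L\Lambda''(t)}$. Then
\[
\E_tQ=\sum_{k\ge1}\frac{a_k}{1-ta_k}+\OO(L/M),\qquad K''(t)=\var_tQ=L\big(\Lambda''(t)+\OO(\delta)\big),
\]
and under $\P_t$ we have $d_{TV}(Y^t,\mathcal N(0,1))\le C\eps$.
\end{lemma}

\begin{proof}
Let $b$ be a real Schwartz function and $h\in C^1(\R)$. Apply \eqref{loop} to $F=T_{-k}h(Q)$, for which $\D_kF=\alpha kNh(Q)+T_{-k}A_kh'(Q)$. Multiply by $b_k/(NL)$ and sum over $k\ge1$. This gives
\begin{multline}\label{steinid}
\E_t\Big[\Big(Q_{(1-ta)b}-\alpha\sum_{k\ge1}\frac kLb_k+\frac{\alpha-1}MQ_{\xi b}+\frac RM\Big)h(Q)\Big]\\
=\E_t\Big[\Big(Q_{ab}+\frac{R'}M\Big)h'(Q)\Big],
\end{multline}
where $\xi b$ denotes $\xi\mapsto\xi b(\xi)$, and $R,R'$ are the cubic forms
\[
R'=\frac1{L^2}\sum_{k\ge1}b_kT_{-k}\sideset{}{'}\sum_{l+m=k}a_lT_lT_m,\qquad
R=\frac1{L^2}\sum_{l,m\ge1}b_{l+m}T_{-l-m}T_lT_m-tR' .
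\]
We replace $R,R'$ by their real parts. The identity then holds for real $h$, and by linearity for complex $h$.

Take $h=1$ and replace $b$ by $b/(1-ta)$. Lemma \ref{variance} gives
\begin{equation}\label{meanb}
\E_tQ_b=\alpha\sum_{k\ge1}\frac kL\,\frac{b_k}{1-ta_k}+\OO(L/M).
\end{equation}
The case $b=g$ is the first claim. Next take $b=g/(1-ta)$ in \eqref{steinid}. Using the case $h=1$ to center the left side, we find
\[
\cov_t\big(Q+\tilde R/M,\,h(Q)\big)=\E_t[\Gamma h'(Q)],\qquad\tilde R=(\alpha-1)Q_{\xi b}+R,\quad\Gamma=Q_{ab}+R'/M .
\]
By Lemma \ref{variance}, the variances of $Q$, $\tilde R$ and $\Gamma$ are $\OO(L)$. Since $\Lambda''(t)=\int_0^\infty a^2(1-ta)^{-2}\asymp1$, \eqref{meanb} gives $\E_t\Gamma=L(\Lambda''(t)+\OO(\delta))$. The choice $h(x)=x$ proves the second claim. For general real $h$ we obtain
\begin{align*}
\big|\E_t[h'(Y^t)-Y^th(Y^t)]\big|&\le\|h'\|_\infty\,\E_t\Big|\frac\Gamma{L\Lambda''(t)}-1\Big|+\frac{\|h\|_\infty}M\Big(\frac{\var_t\tilde R}{L\Lambda''(t)}\Big)^{1/2}\\
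&\le C\eps\,(\|h\|_\infty+\|h'\|_\infty).
\end{align*}
By Stein's lemma \cite[Chapter 2]{CGS}, the total variation distance is at most the supremum of the left side over $h\in C^1$ with $\|h\|_\infty,\|h'\|_\infty\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
Part (i) is the case $t=0$ of Lemma \ref{stein}.

For (ii) we use Cram\'er's change of measure. Since $K$, $\Lambda$ and their first derivatives vanish at $0$, Lemma \ref{stein} gives
\begin{equation}\label{smallt}
K(t)=L\Lambda(t)+\OO(L\delta t^2),\qquad K''(t)\asymp L\qquad(|t|\le t_0).
\end{equation}
Let $u=\sigma x/\sqrt L$. If $c$ is small, the suprema of $t\mapsto tLu-K(t)$ and $t\mapsto tu-\Lambda(t)$ are both attained in an interval $[0,Cu]\subset[0,t_0]$. Let $t$ be the first maximizer, so that $K'(t)=Lu$. By \eqref{smallt}, $tLu-K(t)=LI(u)+\OO(\delta x^2)$. Also $Lu=L\sigma^2t\,(1+\OO(u+\delta))$, so
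\[
s:=t\sqrt{L\Lambda''(t)}=x\,(1+\OO(u+\delta)).
\]
Since $\E_tQ-\E Q=Lu$,
\[
\P(Y_N>x)=e^{K(t)-tLu}\,\mathcal E,\qquad\mathcal E=\E_t\big[e^{-sY^t}\1_{\{Y^t>0\}}\big].
\]
Let $\Psi(s)=e^{s^2/2}(1-\Phi(s))=(2\pi)^{-1/2}\int_0^\infty e^{-sy-y^2/2}dy$. Then $\Psi(s)\asymp(1+s)^{-1}$ and $|\Psi'(s)|\le C(1+s)^{-2}$. In particular $\log(\Psi(s)/\Psi(x))=\OO(u+\delta)$. We claim that
\begin{equation}\label{ratio}
|\log(\mathcal E/\Psi(s))|\le C(1+s)\eps .
\end{equation}
Lemma \ref{stein} gives $\mathcal E=\Psi(s)+\OO(\eps)$. This bounds the logarithm from above, and also from below if $(1+s)\eps\le c_1$ for a small constant $c_1$. Suppose that $(1+s)\eps>c_1$. By Lemma \ref{stein}, $\P_t(0<Y^t<C\eps)\ge\eps$ for a suitable $C$. So $\mathcal E/\Psi(s)\ge c(1+s)\eps\,e^{-Cs\eps}\ge cc_1e^{-Cs\eps}$, and \eqref{ratio} holds in this case too. Altogether,
\[
\log\P(Y_N>x)=\log\Psi(x)-LI(u)+\OO\big(\delta(1+x^2)+u+(1+x)\eps\big).
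\]
Since $x\le c\sqrt L$, this is (ii).
\end{proof}

\begin{lemma}\label{edge}
Let $\lambda_1=\int_0^\infty\xi a^2\,d\xi$ and $\lambda_3=\int_0^\infty a^3\,d\xi$. Then
\[
\log\E e^{iY_N}=-\frac12-\frac{(1-\alpha)\lambda_1}{\sigma^2M}-\frac{i\lambda_3}{3\sigma^3\sqrt L}+\OO(\eps^2).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be purely imaginary with $|\zeta|\le1/(\sigma\sqrt L)$. By part (i), $|\E e^{\zeta Q}|\ge1/2$. Put
\[
[F]=\frac{\E[Fe^{\zeta Q}]}{\E e^{\zeta Q}}-\E F .
\]
By Lemma \ref{variance}, $[F]=\OO(\sqrt L)$ for forms of degree at most $4$. We first show that cubic forms satisfy the better bounds
\begin{equation}\label{cubic}
\E F=\OO(L/M),\qquad[F]=\OO(\eps\sqrt L).
\end{equation}
Every cubic form is a sum of terms
\[
F_\gamma=L^{-2}\sum_{l,m\ge1}\gamma(l/L,m/L)\,T_{-l}T_{-m}T_{l+m},
\]
with $\gamma$ a Schwartz function, and of conjugates of such terms. Apply \eqref{loop} with $t=0$ and $k=l+m$ to $T_{-l}T_{-m}e^{\zeta Q}$. Multiply by $\gamma(l/L,m/L)/(NL^2)$ and sum over $l,m\ge1$. The result is
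\[
\E\big[(F_\gamma+R_1/M)e^{\zeta Q}\big]=\zeta\,\E\big[(F_{\tilde\gamma}+R_2/M)e^{\zeta Q}\big],\qquad\tilde\gamma(\xi,\xi')=a(\xi+\xi')\gamma(\xi,\xi').
\]
Here $R_2$ is the quartic form coming from the last sum in \eqref{Ak}. The term $R_1$ consists of a cubic and a quartic form coming from $J^0_{l+m}$, and a quadratic form coming from $\D_{l+m}(T_{-l}T_{-m})=\alpha l|T_m|^2+\alpha m|T_l|^2$. This last form is $-Q_b$ with
\[
b(\xi)=\frac\alpha L\sum_{l\ge1}\frac lL\big(\gamma(l/L,\xi)+\gamma(\xi,l/L)\big).
\]
Taking $\zeta=0$ gives the first bound in \eqref{cubic}. Dividing by $\E e^{\zeta Q}$ and subtracting the case $\zeta=0$ gives $[F_\gamma]=-[R_1]/M+\zeta\,\OO(\sqrt L+L/M)$, which is the second.

Now use \eqref{steinid} with $t=0$. The choice $h=1$, $b=ag$, together with \eqref{meanb} and \eqref{cubic}, gives
\[
\E Q_{ag}=L\big(\sigma^2+(1-\alpha)\lambda_1/M+\OO(\eps^2)\big).
\]
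The choice $h(x)=e^{\zeta x}$, after subtracting the case $\zeta=0$ as above, gives
\begin{equation}\label{rec}
[Q_b]=\zeta\,\E Q_{ab}+\frac{1-\alpha}M[Q_{\xi b}]+\zeta[Q_{ab}]+\OO(\eps^2\sqrt L).
\end{equation}
In particular, $[Q_b]=\zeta L\int_0^\infty\alpha\xi ab\,d\xi+\OO(\eps\sqrt L)$. We insert this, for the symbols $\xi g$ and $ag$, into \eqref{rec} with $b=g$:
\[
[Q]=\zeta L\big(\sigma^2+2(1-\alpha)\lambda_1/M\big)+\zeta^2L\lambda_3+\OO(\eps^2\sqrt L).
\]
The left side is the derivative of $\log\E e^{\zeta(Q-\E Q)}$. Integrating from $0$ to $i/(\sigma\sqrt L)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
In Lemma \ref{edge}, one correction is real and the other is imaginary, and $\lambda_1>0$. If $\alpha\ne1$ and $\lambda_3\ne0$, it follows that $|\E e^{iY_N}-e^{-1/2}|\ge c\eps$ for large $N$. The left side is at most $2d_{TV}(Y_N,\mathcal N(0,1))$.
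\end{proof}

\section{Large Deviations}

In this section we prove Theorem \ref{ldp}. Fix a compact interval $\mathcal J\subset\mathcal I$ containing $0$. The arguments of Section 3 require $t$ to be small, so they do not cover $\mathcal J$. We compare instead with the Gaussian traces of Proposition \ref{jm}, for which the logarithmic Laplace transform of $Q$ is
\[
\Lambda_L(t)=-\sum_{k\ge1}\log(1-ta_k).
\]
Lemma \ref{upper} gives the upper bound, even after an error functional $\mathcal S$ is added to the exponent. Lemma \ref{trunc} shows that $\mathcal S$ controls the error in the derivative. Gronwall's inequality then gives the lower bound.

For a sequence $X=(X_k)_{k\ge1}$ put
\[
\|X\|_{(s)}^2=\frac1L\sum_{k\ge1}(1+k/L)^{-s}|X_k|^2 .
\]
Write $T=(T_k)_{k\ge1}$, and let $Q(X)$ and $w_X$ be defined as $Q$ and $w$, with $X$ in place of $T$. Note that $L\av{|w_X|^2}=\|X\|_{(6)}^2$. The following proposition is proved in the Appendix.

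\begin{prop}\label{coupling}
The $C\beta E$ can be coupled with independent, rotation invariant complex Gaussians $G=(G_k)_{k\ge1}$ with $\E|G_k|^2=\alpha k$ so that, almost surely,
\begin{align}
\|T\|_{(4)}^2&\le2\,\E^\theta\|G\|_{(4)}^2+CL,\label{ca}\\
\E^\theta\|T-G\|_{(6)}^2&\le CM^{-1}\big(\|T\|_{(4)}^2+L\big),\label{cb}\\
\|T-\E^\theta G\|_{(8)}^2&\le CM^{-2}\big(\|T\|_{(4)}^2+L\big).\label{cc}
\end{align}
Here $\E^\theta$ is the conditional expectation given the configuration.
\end{prop}

The function $\varphi(s)=s\min(1,\sqrt{s/M})$ is increasing and $\frac32$-Lipschitz on $[0,\infty)$. Define
\[
\mathcal V(X)=L\av{\varphi(|w_X|)^2},\qquad\mathcal S=\mathcal V(T)+M^{-1}\big(\|T\|_{(4)}^2+L\big).
\]

\begin{lemma}\label{upper}
There is $c_0>0$ such that $\log\E e^{tQ+c_0\mathcal S}\le\Lambda_L(t)+CL/M$ for all $t\in\mathcal J$.
\end{lemma}

\begin{proof}
Expand $Q(G)$ around $T$. Since $|g(\xi)|\le C(1+|\xi|)^{-6}$, \eqref{cb} and \eqref{cc} give
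\begin{align*}
|\E^\theta Q(G)-Q(T)|&\le C\|T\|_{(4)}\|T-\E^\theta G\|_{(8)}+C\,\E^\theta\|T-G\|_{(6)}^2\\
&\le CM^{-1}\big(\|T\|_{(4)}^2+L\big).
\end{align*}
The function $\sqrt{\mathcal V}$ is $\frac32$-Lipschitz for $\|\cdot\|_{(6)}$, so $\mathcal V(T)\le2\mathcal V(G)+5\|T-G\|_{(6)}^2$. Using \eqref{ca} and \eqref{cb}, we obtain for every $c_0\in(0,1]$
\[
tQ+c_0\mathcal S\le\E^\theta\Big[tQ(G)+\frac CM\|G\|_{(4)}^2+2c_0\mathcal V(G)\Big]+\frac{CL}M .
\]
Write $G_k=\sqrt{\alpha k}\,Z_k$. Then $tQ(G)+\frac CM\|G\|_{(4)}^2=\sum_kb_k|Z_k|^2$, where
\[
b(\xi)=ta(\xi)+CM^{-1}\alpha\xi(1+\xi)^{-4}.
\]
For large $M$ we have $b\le1-c$ on $[0,\infty)$. The conditional Jensen inequality gives
\[
\log\E e^{tQ+c_0\mathcal S}\le\frac{CL}M-\sum_{k\ge1}\log(1-b_k)+\log\E'e^{2c_0\mathcal V(G)},
\]
where under $\E'$ the $G_k$ are independent complex Gaussians with variances $\alpha k/(1-b_k)\le Ck$. The second term on the right is $\Lambda_L(t)+\OO(L/M)$.

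Under $\E'$, the variable $w_G(x)$ is a centered Gaussian with bounded variance. Since $\varphi(s)^2\le s^3/M$, we get $\E'\mathcal V(G)\le CL/M$. Moreover $\sqrt{\mathcal V(G)}$ is a $C$-Lipschitz function of the standardized variables, because $\xi(1+\xi)^{-6}$ is bounded. Apply Proposition \ref{ams} to finitely many coordinates and pass to the limit by Fatou's lemma. For small $c_0$ this gives $\log\E'e^{2c_0\mathcal V(G)}\le4c_0\,\E'\mathcal V(G)\le CL/M$.
\end{proof}

\begin{lemma}\label{trunc}
For $t\in\mathcal J$, we have $|\E_tQ-\Lambda_L'(t)|\le C\,\E_t\mathcal S$.
\end{lemma}

\begin{proof}
We have $1-ta\ge c$ on $[-c,\infty)$, uniformly for $t\in\mathcal J$. Hence there is a Schwartz function $\chi$, with seminorms bounded uniformly in $t$, such that
\[
\eta\chi=g/(1-ta)\quad\text{on }[0,\infty).
\]
Choose a smooth $\tau:\C\to\C$ with $\tau(v)=v$ for $|v|\le M$, with $|\tau(v)|\le\min(|v|,2M)$, and with first derivatives bounded by an absolute constant. Put $\Theta(x)=\tau(\overline{w(x)})$. Apply \eqref{loop} to $F=\av{\Theta e^{-ikx}}$, multiply by $\chi_k/N$ and sum over all $k\in\Z$. This gives $\E_t\mathcal A=\E_t\mathcal B$, where
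\[
\mathcal A=L\Big\langle\Theta\Big(\Sigma_1+\frac{\Sigma_2+\Sigma_3}M\Big)\Big\rangle,\qquad
\mathcal B=\Big\langle\frac1N\sum_{k\in\Z}\chi_ke^{-ikx}\D_k\Theta(x)\Big\rangle,
\]
and $\Sigma_1,\Sigma_2,\Sigma_3$ are now the fields with symbols
\[
\chi(\xi)(\sgn\xi-ta(\xi)),\qquad(\alpha-1)\xi\chi(\xi),\qquad\chi(\xi+\xi')\Big(\frac{\sgn\xi+\sgn\xi'}2-ta(\xi)\Big).
\]
We show that $|\mathcal A-Q|\le C\mathcal S$ and $|\mathcal B-\Lambda_L'(t)|\le C\mathcal S$ for every configuration.

By the choice of $\chi$, $L\av{\bar w\Sigma_1}=Q$. For $x,x',x''\in\T$, let $W$ be the largest value of $|w|$ at these three points. Then
\[
|\Theta(x)-\overline{w(x)}|\,|w(x')|\le2\varphi(W)^2,\qquad M^{-1}|\Theta(x)w(x')w(x'')|\le2\varphi(W)^2 .
\]
Also, $\varphi(W)^2$ is at most the sum of the three values of $\varphi(|w|)^2$. So \eqref{rep} gives
\[
L|\av{(\Theta-\bar w)\Sigma_1}|+\frac LM|\av{\Theta\Sigma_3}|\le C\mathcal V(T),\qquad\frac LM|\av{\Theta\Sigma_2}|\le\frac CM\|T\|_{(6)}^2 .
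\]
This proves the bound for $\mathcal A$.

By the chain rule, $\D_k\Theta=\tau_-\D_kw^-+\tau_+\D_kw^+$, where the coefficients $\tau_\pm(x)$ do not depend on $k$ and satisfy $|\tau_--1|+|\tau_+|\le C\1_{\{|w|>M\}}$. From $\D_kT_m=-\alpha mT_{k+m}$ we compute
\[
\frac1N\sum_{k\in\Z}\chi_ke^{-ikx}\D_kw^\pm(x)=\frac1M\sum_{m\in\Z}\gamma_m^\pm T_me^{-imx},\qquad
\gamma_m^\pm=\mp\frac\alpha L\sum_{l\ge1}\frac lL\,\eta_l\,\chi_{m\mp l}.
\]
Here $|\gamma_m^\pm|\le C(1+|m|/L)^{-2}$. By Parseval's identity, the terms with $m\ne0$ contribute at most $CM^{-1}\sqrt L\,\|T\|_{(4)}\le C\mathcal S$ to $\mathcal B$. The terms with $m=0$ contribute
\[
L\gamma_0^-\av{\tau_-}+L\gamma_0^+\av{\tau_+}=L\gamma_0^-+\OO\big(L\av{\1_{\{|w|>M\}}}\big)=L\gamma_0^-+\OO(\mathcal V(T)).
\]
Finally, $L\gamma_0^-=\sum_{l\ge1}a_l/(1-ta_l)=\Lambda_L'(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ldp}]
Let $\Delta(t)=\Lambda_L(t)-\log\E e^{tQ}$. By Jensen's inequality and Lemma \ref{upper},
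\[
0\le c_0\,\E_t\mathcal S\le\log\E_te^{c_0\mathcal S}\le\Delta(t)+C_1L/M\qquad(t\in\mathcal J).
\]
Lemma \ref{trunc} therefore gives $|\Delta'|\le C(\Delta+C_1L/M)$. Since $\Delta(0)=0$, Gronwall's inequality yields $|\Delta|\le CL/M$ on $\mathcal J$. By Lemma \ref{stein}, $\E Q=\sum_{k\ge1}a_k+\OO(L/M)$. Replacing sums by integrals, we get $K(t)=L\Lambda(t)+\OO(L\delta)$ on $\mathcal J$. This is \eqref{laplace} for $|t|\ge t_0$, and \eqref{smallt} covers $|t|\le t_0$.

In particular $K/L\to\Lambda$ on $\mathcal I$, where $\Lambda$ is smooth and strictly convex. Let $t_*$ be a finite endpoint of $\mathcal I$. Then $1-t_*a$ is smooth and nonnegative on $[0,\infty)$ and vanishes at some $\xi_0>0$, so it is $\OO((\xi-\xi_0)^2)$ there. By Fatou's lemma,
\[
|\Lambda'(t)|=\int_0^\infty\frac{|t|a^2}{1-ta}\,d\xi\longrightarrow\infty\qquad(t\to t_*).
\]
By convexity, $K/L\to\infty$ outside the closure of $\mathcal I$. Pass to any subsequence along which $K/L$ also converges, possibly to $+\infty$, at the endpoints. The limit is convex, so its Legendre transform is $I$.

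The G\"artner--Ellis theorem \cite[Theorem 2.3.6 and Lemma 2.3.9]{DZ} now shows that $I$ is a good rate function. It gives the upper bound for closed sets, and the lower bound at each point of $\Lambda'(\mathcal I)$. Since $|\Lambda'|$ diverges at finite endpoints, $\Lambda'(\mathcal I)$ is the interior of the interval $\{I<\infty\}$. On that interval $I$ is continuous, so the lower bound holds for all open sets. As $I$ does not depend on the subsequence, the theorem follows.
\end{proof}

\section{Appendix}

Here we prove Proposition \ref{coupling}. Take $v_n$ and $B_n$ as in Proposition \ref{kn}, and let $\mathcal F_n=\sigma(v_0,\dots,v_{n-1})$. Our $C\beta E$ configuration is the one determined by $B_N$.

\emph{Step 1: the martingale.} Put $\Pi_1=1$ and $\Pi_{n+1}=\Pi_n(1+\bar v_nB_n)$. By induction, $\Pi_n$ and $\Pi_nB_n$ are polynomials of degree at most $n$, and $\Pi_n(0)=1$. The polynomial $\Pi_n(1-B_n)$ vanishes at the $n$ distinct poles of $1/(1-B_n)$. Hence
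\begin{equation}\label{charpoly}
\Pi_n(z)(1-B_n(z))=\prod_{j=1}^n(1-zz_j),
\end{equation}
where $(z_j)$ is the configuration of size $n$.

Let $|z|=r<1$. The variable $v_n$ is rotation invariant, and $\E|v_n|^2\le\alpha/n$. Expanding $\log(1+\bar v_nB_n)$ in a power series shows that $\log\Pi_n(z)$ is a martingale, and that
\[
\E\big[|\log\Pi_{n+1}-\log\Pi_n|^2\,\big|\,\mathcal F_n\big]\le C|B_n|^2/n .
\]
For $|v|,|B|<1$, the average of $1-|(v+B)/(1+\bar vB)|^2$ over the argument of $v$ equals
\[
\frac{(1-|v|^2)(1-|B|^2)}{1-|v|^2|B|^2}\ge1-|v|^2-|B|^2 .
\]
Thus $s_n=\E[|B_n(z)|^2\,|\,\mathcal F_N]$ satisfies $s_N\le1$ and $s_{n+1}\le r^2(s_n+\alpha/n)$ for $n\ge N$. It follows that $s_n\to0$, and that every partial sum $S$ of $\sum_{n\ge N}s_n/n$ satisfies $S\le r^2S+C/N$. So the martingale converges in $L^2$, uniformly on $|z|=r$. We write its limit as $\log\Pi_\infty(z)=-\sum_{k\ge1}G_kz^k/k$. Then
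\begin{equation}\label{mart}
\E[\log\Pi_\infty\,|\,\mathcal F_N]=\log\Pi_N,\qquad
\E\big[|\log\Pi_\infty-\log\Pi_N|^2\,\big|\,\mathcal F_N\big]\le\frac C{N(1-r^2)} .
\end{equation}
Since $s_n\to0$, each Taylor coefficient of $B_n$, and hence of $\log(1-B_n)$, tends to $0$ in probability. By \eqref{charpoly}, $G_k$ is the limit in probability of the $k$-th trace of the configuration of size $n$. Proposition \ref{jm} shows that $G$ has the required law. This identification follows \cite{CN}.

\emph{Step 2: conditioning on the configuration.} From now on $n=N$. Put
\[
\mu(z)=\sum_j\frac{q_jzz_j}{1-zz_j},\qquad\mu_0(z)=\E^\theta\mu(z)=\frac1N\sum_{k\ge1}T_kz^k .
\]
Then $1+\mu=1/(1-B_N)$ and $\re\mu>-1/2$. By \eqref{charpoly},
\begin{equation}\label{rho}
\rho(z):=\sum_{k\ge1}\frac{T_k-G_k}k\,z^k=\log(1+\mu(z))+\log\Pi_\infty(z)-\log\Pi_N(z).
\end{equation}

Let $G'=\E[G\,|\,\mathcal F_N]$. By \eqref{mart} and \eqref{rho}, the Taylor coefficients of $\log(1+\mu)$ are $(T_k-G_k')/k$. This function vanishes at $0$, and its imaginary part is bounded by $\pi/2$. Hence $\sum_k|T_k-G_k'|^2/k^2\le\pi^2/2$, and so $\|T-G'\|_{(4)}^2\le CL$. Since $\E^\theta\|G'\|_{(4)}^2\le\E^\theta\|G\|_{(4)}^2$, this proves \eqref{ca}.

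Now take $r=e^{-1/\ell}$ with $\ell\ge1$, so that $(1-r^2)^{-1}\le2\ell$. The covariance formula for the Dirichlet law gives
\[
\E^\theta|\mu-\mu_0|^2\le\frac\alpha{N^2}\sum_j\frac1{|1-zz_j|^2}=\frac{\alpha(1+2\re\mu_0)}{N(1-r^2)}\le\frac{C\ell}N(1+2\re\mu_0).
\]
On the half-plane $\re\mu>-1/2$, the first two derivatives of $\log(1+\mu)$ are bounded by $2$ and $4$. So \eqref{mart}, \eqref{rho} and Taylor's formula give
\begin{gather*}
\E^\theta|\rho|^2\le C|\mu_0|^2+\frac{C\ell}N(2+2\re\mu_0),\\
|\E^\theta\rho|\le2|\mu_0|+2\,\E^\theta|\mu-\mu_0|^2\le C\Big(1+\frac\ell N\Big)|\mu_0|+\frac{C\ell}N .
\end{gather*}

\emph{Step 3: summing over scales.} Let $\ell=2^jL$ with $j\ge0$, so that $\ell/N=2^j/M$. Put $U_j=\sum_{k\ge1}e^{-2k/\ell}|T_k|^2$. On the circle $|z|=r$, the function $\mu_0$ has mean zero and mean square $U_j/N^2$. For $k\le\ell$ we have $r^{2k}/k^2\ge e^{-2}\ell^{-2}$. By Parseval's identity, the last two bounds give
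\begin{gather*}
\E^\theta\sum_{k\le\ell}|T_k-G_k|^2\le C\Big(\frac{4^j}{M^2}U_j+\frac{8^jL^2}M\Big),\\
\sum_{k\le\ell}|T_k-\E^\theta G_k|^2\le C\,\frac{16^j}{M^2}\,(U_j+L^2).
\end{gather*}
For $s\in\{6,8\}$ we have
\[
\|X\|_{(s)}^2\le\frac CL\sum_{j\ge0}2^{-js}\sum_{k\le2^jL}|X_k|^2,\qquad\frac1L\sum_{j\ge0}2^{-4j}U_j\le C\|T\|_{(4)}^2 .
\]
Taking $s=6$ gives \eqref{cb}, and taking $s=8$ gives \eqref{cc}. \qed

\end{document}
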